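# A Short Proof of Fast Rates for Empirical Risk Minimization of Strict Saddle Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonen and Shalev-Shwartz (2017) gave a dimension-free bound on the sample complexity of empirical risk minimization (ERM) for strict saddle empirical risks. We prove this bound, with the same constants, from one identity and a three-line lemma. The proof never estimates a distance between minimizers, and it treats the constrained and unconstrained settings together. It also avoids a step of the original argument that is not valid when there are several minimizers. The fast rate for Principal Component Analysis follows by a short calculation.

## 1 Introduction

The usual stability analysis of ERM shows that one example moves the minimizer only slightly, and then converts this distance into a difference of losses (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). The method suits strongly convex objectives, which have a single minimizer to keep track of.

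Gonen and Shalev-Shwartz (2017), henceforth GS, extended it to strict saddle objectives (Ge et al., 2015; Sun et al., 2015). These are strongly convex near each minimizer, but they can have many minimizers, and one example can send ERM from one of them to another. An argument based on distances must therefore decide which minimizers to compare.

We give a proof that compares only objective values, so this question does not arise. It adapts an argument of Charles and Papailiopoulos (2018) for objectives without saddle points.

## 2 Our contribution

Let $\mathcal W$ be either $\mathbb R^d$ or a subset defined by equality constraints (Section 3.2). Let $z_1,z_2,\ldots$ be i.i.d. examples from $\mathcal D$, let $f_z$ be the loss on $z$, and write $f_i=f_{z_i}$. The risk and the empirical risks are
$$
F(w)=\mathbb E_{z\sim\mathcal D}[f_z(w)],\qquad \hat F_k(w)=\frac1k\sum_{i=1}^k f_i(w).
$$
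An ERM returns a minimizer $\hat w$ of $\hat F_n$, breaking ties in any way. Its sample complexity is the number of examples needed for $\mathbb E F(\hat w)-\inf F\le\epsilon$. Like GS, we take the existence of the relevant minimizers and expectations for granted. We assume the following for every $z$.

**(A1)** $f_z$ is $\rho$-Lipschitz.

**(A2)** $f_z$ is $C^2$, and its Hessian along $\mathcal W$ has all its eigenvalues in $[-\beta_1,\beta_1]$.

Let $M=\sup_{z,w,w'}\,(f_z(w)-f_z(w'))$. We allow $M=\infty$, with the convention $0\cdot\infty=0$. The following is the main result of GS (their Theorem 1).

**Theorem 1.** *Let $\epsilon\in(0,1)$ and*
$$
n>\max\left\{\frac{\beta_1}{\gamma},\ \frac{\rho}{\tau},\ \frac{2\rho^2}{\alpha\epsilon}\right\}.
$$
*Assume that each of $\hat F_n$ and $\hat F_{n+1}$ is $(\alpha,\gamma,\tau)$-strict saddle with probability at least $1-\delta$, where $\delta M\le\epsilon/4$. Then every ERM satisfies $\mathbb E F(\hat w)-\inf F\le\epsilon$.*

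**Remark 2.** We have made the original statement precise in three places. Appendix A shows that omitting any one of these qualifications makes it false.

1. GS do not quantify "with high probability". A condition such as $\delta M\le\epsilon/4$ is needed for a bound in expectation. No boundedness is needed when $\delta=0$.
2. Their Theorem 1 does not say at which sample sizes the hypothesis holds. Their intermediate results use one size, and we use two consecutive sizes. With constraints, one size is not enough. Without constraints it is enough, and Appendix B proves that variant too.
3. With constraints, (A2) must refer to the Hessian of the Lagrangian, as the strict saddle property does. This is the ordinary Hessian when the constraints are absent or affine.

The proof of Theorem 1 uses neither appendix. We do not revisit the separate, dimension-dependent result of GS on strict saddle expected risks.

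### 2.1 Applications

The proof needs only one consequence of the strict saddle property, and that consequence is easy to check directly. In Section 5 we check it for Principal Component Analysis (PCA) with eigengap $G_{1,2}$. This recovers the sample complexity $\tilde O\big(1/G_{1,2}^2+1/(\epsilon G_{1,2})\big)$ obtained by GS.

### 2.2 Our approach

GS first place each leave-one-out minimizer $\hat w_i$ near some minimizer $\bar w$ of the full empirical risk. They then identify $\bar w$ with $\hat w$, bound $\|\hat w_i-\hat w\|$ by quadratic growth, apply Lipschitz continuity, and solve the resulting inequality for the stability term. The identification is justified there by the fact that $\bar w$ and $\hat w$ have equal empirical risk. However, $\bar w$ depends on $i$, and the two points can have very different losses on the $i$-th example. Appendix A.2 shows that this step can lead to a false conclusion.

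We replace all of these steps by the identity
$$
f_{n+1}=(n+1)\hat F_{n+1}-n\hat F_n. \tag{1}
$$
It writes the stability term as a sum of two suboptimalities: that of the old minimizer for the new objective, and that of the new minimizer for the old objective. The same lemma bounds both.

## 3 Preliminaries

### 3.1 Stability and generalization error

Let $\hat w^+$ be a minimizer of $\hat F_{n+1}$ chosen without regard to the order of the examples, for instance by shuffling them first. This point is auxiliary, so its choice places no restriction on $\hat w$. The stability term is
$$
\Delta=f_{n+1}(\hat w)-f_{n+1}(\hat w^+).
$$
Its relation to the excess risk is classical. By independence, $\mathbb E f_{n+1}(\hat w)=\mathbb E F(\hat w)$. By symmetry, $\mathbb E f_{n+1}(\hat w^+)=\mathbb E\min\hat F_{n+1}\le\inf F$. Hence
$$
\mathbb E F(\hat w)-\inf F\le\mathbb E\Delta. \tag{2}
$$

### 3.2 First and second-order conditions

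As in GS, let $\mathcal W=\{w: c_1(w)=\dots=c_m(w)=0\}$. The $c_j$ are $C^2$, and their gradients, which form the columns of a matrix $C(w)$, are linearly independent on $\mathcal W$. The unconstrained setting is $m=0$.

For a $C^2$ function $g$, put $\lambda=-C(w)^\dagger\nabla g(w)$. The gradient and Hessian of $g$ along $\mathcal W$ are those of its Lagrangian:
$$
\operatorname{grad}g=\nabla g+\sum_j\lambda_j\nabla c_j,\qquad
\operatorname{Hess}g=\nabla^2 g+\sum_j\lambda_j\nabla^2c_j .
$$
The first is the projection of $\nabla g$ onto the tangent space, and the second is regarded as a quadratic form on that space. Both are linear in $g$. At a local minimizer of $g$ on $\mathcal W$, we have $\operatorname{grad}g=0$ and $\operatorname{Hess}g\succeq0$ (Nocedal and Wright, 2006, Theorems 12.1 and 12.5).

### 3.3 Strict saddle functions

**Definition 3 (GS).** A function $g$ is *$(\alpha,\gamma,\tau)$-strict saddle* if all its local minimizers are global and the following holds. For every $w$ with $\|\operatorname{grad}g(w)\|<\tau$ and $\operatorname{Hess}g(w)\succ-\gamma I$, there is a minimizer $w^\star$ such that:

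- in the unconstrained setting, for some $\nu>0$, we have $\|w-w^\star\|\le\nu$ and $g$ is $\alpha$-strongly convex on the ball of radius $2\nu$ about $w^\star$;
- in the constrained setting,
$$
\frac\alpha2\|w-w^\star\|^2\le g(w)-g(w^\star)\le\frac{\|\operatorname{grad}g(w)\|^2}{2\alpha}. \tag{3}
$$

In both settings,
$$
\|\operatorname{grad}g(w)\|<\tau\ \text{ and }\ \operatorname{Hess}g(w)\succ-\gamma I
\quad\Longrightarrow\quad
g(w)-\min g\le\frac{\|\operatorname{grad}g(w)\|^2}{2\alpha}. \tag{4}
$$
With constraints this is part of (3). Without them, strong convexity gives $g(w)-g(w^\star)\le r\|\nabla g(w)\|-\alpha r^2/2$ for $r=\|w-w^\star\|$, and we maximize over $r$.

## 4 Stability Bounds for Strict Saddle Empirical Risks

Under the assumptions of Theorem 1, each term in the next bound is at most $\epsilon/2$, so it suffices to prove the following.

**Theorem 4.** *Let $n>\max\{\beta_1/\gamma,\rho/\tau\}$. If each of $\hat F_n$ and $\hat F_{n+1}$ satisfies (4) with probability at least $1-\delta$, then every ERM obeys*
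$$
\mathbb E F(\hat w)-\inf F\le\frac{\rho^2}{\alpha n}+2\delta M .
$$

The lemma below covers both adding and removing an example.

**Lemma 5.** *Let $g$ satisfy (4) and let $k>\max\{\beta_1/\gamma,\rho/\tau\}$. If $w$ is a local minimizer of $kg+f_z$ or of $kg-f_z$, then $k\,(g(w)-\min g)\le\rho^2/(2\alpha k)$.*

**Proof.** The optimality conditions for $kg\pm f_z$ at $w$ give
$$
\|\operatorname{grad}g(w)\|=\tfrac1k\|\operatorname{grad}f_z(w)\|\le\tfrac\rho k<\tau,
\qquad
\operatorname{Hess}g(w)\succeq\mp\tfrac1k\operatorname{Hess}f_z(w)\succeq-\tfrac{\beta_1}{k}I\succ-\gamma I .
$$
Now apply (4). ∎

**Proof of Theorem 4.** With probability at least $1-2\delta$, both empirical risks satisfy (4). By (1), $\hat w$ minimizes $(n+1)\hat F_{n+1}-f_{n+1}$, and $\hat w^+$ minimizes $n\hat F_n+f_{n+1}$. On this event, (1) and Lemma 5 therefore give
$$
\Delta=(n+1)\big(\hat F_{n+1}(\hat w)-\min\hat F_{n+1}\big)+n\big(\hat F_n(\hat w^+)-\min\hat F_n\big)
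\le\frac{\rho^2}{2\alpha(n+1)}+\frac{\rho^2}{2\alpha n}\le\frac{\rho^2}{\alpha n}.
$$
Off this event, $\Delta\le M$. The theorem follows from (2). ∎

This completes the proof of Theorem 1 in both settings. When $\delta=0$, the term $2\rho^2/(\alpha\epsilon)$ can be halved.

## 5 Application to PCA

Let $\mathcal W$ be the unit sphere, let $\|z\|\le1$, and let $f_z(w)=-\frac12\langle z,w\rangle^2$. An empirical risk has the form $g(w)=-\frac12w^\top Aw$, where $A=\frac1k\sum_{i\le k} z_iz_i^\top$. With $\lambda=w^\top Aw$,
$$
\operatorname{grad}g(w)=(\lambda I-A)w,\qquad \operatorname{Hess}g(w)=\lambda I-A\ \text{ on } w^\perp .
$$
The case $A=zz^\top$ shows that we may take $\rho=\beta_1=1$. Also $M\le1/2$.

**Lemma 6.** *If the two largest eigenvalues of $A$ differ by at least $G>0$, then $g$ satisfies (4) with $\alpha=G/2$ and $\gamma=\tau=G/4$.*

**Proof.** Let $B=\lambda_{\max}(A)I-A$ and $e=w^\top Bw=2(g(w)-\min g)$, so that $\lambda I-A=B-eI$. Since $B^2\succeq GB$,
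$$
\|\operatorname{grad}g(w)\|^2=w^\top B^2w-e^2\ge e(G-e).
$$
If $e\le G/2$, this gives the conclusion of (4).

Suppose instead that $e>G/2$ and $\|\operatorname{grad}g(w)\|<G/4$. Let $u$ be a leading unit eigenvector of $A$, and let $b=u^\top w$. From $u^\top\operatorname{grad}g(w)=-eb$ we get $|b|<1/2$. The tangent vector $v=u-bw$ has $0<\|v\|\le1$ and
$$
v^\top(B-eI)v=-e(1-2b^2)<-G/4 .
$$
So the premise of (4) fails at $w$. ∎

**Theorem 7.** *Let $G_{1,2}>0$ be the gap between the two largest eigenvalues of $\mathbb E[zz^\top]$. For $n>8/G_{1,2}$,*
$$
\mathbb E F(\hat w)-\min F\le\frac{4}{nG_{1,2}}+2d\exp\big(-nG_{1,2}^2/35\big).
$$

**Proof.** By the matrix Bernstein inequality (Tropp, 2015, Theorem 1.6.2), an average of $k$ independent centered $d\times d$ matrices of norm at most $1$ has norm at least $t$ with probability at most $2d\exp(-kt^2/(2+2t/3))$. Apply this to $z_iz_i^\top-\mathbb E[zz^\top]$ with $t=G_{1,2}/4\le1/4$ and $k\in\{n,n+1\}$. By Weyl's inequality, each empirical gap is at least $G_{1,2}/2$, except with probability at most $\delta=2d\exp(-nG_{1,2}^2/35)$. Now use Lemma 6 and Theorem 4. ∎

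## 6 Related Work

### 6.1 Stability for strict saddle problems

Theorem 1, its application to PCA, and the two derivative estimates in the proof of Lemma 5 are due to GS. They apply these estimates only to the minimizer of the smaller sample. Yi et al. (2022) obtain fast rates in the presence of several minima by matching empirical local minima with population ones. They make assumptions on the population landscape, and their bound depends on the dimension and on the number of minima.

### 6.2 Stability under gradient domination

The conclusion of (4) is the Polyak–Łojasiewicz inequality (see Karimi et al., 2016). Charles and Papailiopoulos (2018) prove leave-one-out stability when it holds at every point, and the idea of bounding two suboptimalities through (1) comes from their work. Under the same global inequality, Lei and Ying (2021) use a replace-one averaging argument, which we borrow in Appendix B. Nguyen-Cung and Nguyen (2026) give high-probability bounds under empirical gradient domination or quadratic growth, without requiring the selected minimizer to be stable.

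A global Polyak–Łojasiewicz inequality excludes saddle points, so bounds that assume it do not imply Theorem 1. Our observation is that the inequality is needed at only two points, and that the optimality conditions place both in the region where (4) supplies it.

## Appendix A: The Qualifications in Remark 2 Are Needed

### A.1 The failure probability

Let $\mathcal W=\mathbb R$, let $z$ be uniform on $\{0,1\}$, and let $f_z(w)=z\sqrt{1+w^2}$. The empirical risk is $(1/45,1,1/6)$-strict saddle whenever the sample mean is at least $1/4$, which has probability at least $1-e^{-n/8}$. With probability $2^{-n}$ it vanishes identically, and ERM may then return $w=4^n$. The expected excess risk of this ERM tends to infinity.

### A.2 One sample size in the constrained setting

Let $L$ be a large odd multiple of $\pi$. Let $\phi$ be the even, $2L$-periodic function with $\phi(0)=0$ whose derivative on $[0,L]$ is
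$$
\phi'(x)=\begin{cases}1,&\pi/2\le x\le L-\pi/2,\\ \sin x,&\text{otherwise.}\end{cases}
$$
Then $\phi''$ is Lipschitz, $\phi(L)=L-\pi+2$, and $\phi(L-x)=\phi(L)-\phi(x)$.

Let $\mathcal W=\{(x,0)\}\subset\mathbb R^2$ and fix an even $n\ge8$. Let $z=1$ with probability $2/3$ and $z=-1$ otherwise, and set
$$
f_z(x)=z\phi(x)+\tfrac{3}{8n}\cos2x .
$$
We may take $\rho=\beta_1=19/16$. We have $H:=n\hat F_n=s\phi+\frac38\cos2x$ for an even integer $s$. We claim that $H$ is always $(1/10,6/5,6/5)$-strict saddle in the constrained sense.

*Case $s=0$.* All local minimizers are global. If $\sin^2x\le1/10$, then $H''\le-6/5$. Otherwise $H-\min H=\frac34\cos^2x\le5H'^2$. Also $\frac34\cos^2x\ge3r^2/\pi^2$, where $r$ is the distance to the nearest minimizer. So (3) holds.

*Case $s\ne0$.* By the symmetries of $\phi$ we may assume that $s\ge2$ and $x\in[0,L]$. On the middle interval, $H'\ge5/4$. On the two end intervals, $H'=(s-\frac32\cos x)\sin x$. Thus $H'>0$ on $(0,L)$, and all local minimizers are global.

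- On $[0,\pi/2]$, $H'$ is increasing and at least $x/\pi$. Hence $x^2/(2\pi)\le H(x)-H(0)\le xH'(x)\le\pi H'(x)^2$, which gives (3).
- On $[L-\pi/2,L]$, the inequality $H'<6/5$ forces $\sin x<3/5$. Then $H''=s\cos x-\frac32\cos2x<-8/5$.

So $\hat F_n$ is always strict saddle with $\alpha=1/(10n)$ and $\gamma=\tau=6/(5n)$, and $\rho/\tau=\beta_1/\gamma=95n/96<n$. None of these parameters depends on $L$. Yet with probability $3^{-n}$ every example equals $-1$, and the excess risk is then at least $F(L)-F(0)=\phi(L)/3$. For large $L$, the expected excess risk exceeds $2\rho^2/(\alpha n)$ by any prescribed factor.

### A.3 The ambient Hessian in the constrained setting

Keep $\phi$ and fix $n$. Let $z=1$ with probability $2/3$ and $z=-\sqrt2$ otherwise. At sizes $n$ and $n+1$, the sample mean $\bar z$ always satisfies $|\bar z|\ge\mu$, for some $\mu\in(0,1]$ depending only on $n$.

Choose a smooth, even, $L$-periodic function $\psi$ with $\psi''<0$ on $[\pi/4,L-\pi/4]$. The losses $z\phi+\eta\psi$ have empirical risk $g=\bar z\phi+\eta\psi$. By reflection it suffices to treat $\mu\le\bar z\le\sqrt2$. For sufficiently small $\eta>0$,
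$$
\mu x/2\le g'(x)\le2x\ \text{ on }[0,\pi/2],\qquad g''<0\ \text{ on }[\pi/2,L].
$$
Since $g'(L)=0$, we have $g'>0$ on $(0,L)$, so all local minimizers are global. Thus $g$ is strict saddle in the constrained sense with $\alpha=\mu^2/8$, some $\gamma>0$, and any $\tau$.

Now let $\mathcal W\subset\mathbb R^3$ be the curve $x\mapsto(\xi(x),\phi(x)/2,\eta\psi(x)/2)$, where $\xi'\ge1/2$ is chosen to give unit speed. This is a $C^2$ graph over the first coordinate, so it has the form required in Section 3.2. Along it, $\operatorname{grad}$ and $\operatorname{Hess}$ are the first two derivatives in $x$. Chords are no longer than arcs, so (3) is preserved.

The losses are now the linear functions $2zw_2+2w_3$. They are $4$-Lipschitz and their ambient Hessians vanish. With the ambient reading of (A2) and $\tau=5$, the condition $n>\max\{\beta_1/\gamma,\rho/\tau\}$ would therefore hold. But $\rho$ and $\alpha$ do not depend on $L$, while the expected excess risk is at least $3^{-n-1}(2-\sqrt2)\phi(L)$, which is unbounded.

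## Appendix B: One Sample Size in the Unconstrained Setting

**Theorem 8.** *Let $\mathcal W=\mathbb R^d$ and $n>\max\{\beta_1/\gamma,\rho/\tau\}$. If $\hat F_n$ is $(\alpha,\gamma,\tau)$-strict saddle with probability at least $1-\delta$, then every ERM obeys*
$$
\mathbb E F(\hat w)-\inf F\le\mathbb E\big[F(\hat w)-\hat F_n(\hat w)\big]\le\frac{2\rho^2}{\alpha n}+2\delta M .
$$

The additional ingredient is that each minimizer survives a small perturbation. We prove this with the standard bound on the length of a gradient trajectory (cf. Karimi et al., 2016).

**Lemma 9.** *Let $H$ be $(a,b,t)$-strict saddle on $\mathbb R^d$ with a minimizer $w$, and let $h$ be $C^2$ and $\rho$-Lipschitz, where $\rho<t$. Then $H+h$ has a local minimizer $u$ with $\|u-w\|\le\rho/a$ and $H(u)-H(w)\ge\frac a2\|u-w\|^2$.*

**Proof.** Let $U$ be the connected component of $w$ in $\{\|\nabla H\|<t\}$. On $U$, the continuous function $\lambda_{\min}(\nabla^2H)$ avoids $(-b,a)$ and is nonnegative at $w$. Hence $\nabla^2H\succeq aI$ on $U$.

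Along the flow $\dot x=-\nabla H(x)$ in $U$, we have $\frac{d}{ds}\|\nabla H\|^2\le-2a\|\nabla H\|^2$. A trajectory starting at $x\in U$ therefore stays in $U$, has length at most $\|\nabla H(x)\|/a$, and converges to a nondegenerate local minimizer. The basins of such minimizers are open and disjoint, so by connectedness the limit is always $w$. Consequently,
$$
a\|x-w\|\le\|\nabla H(x)\|\quad\text{on }U. \tag{5}
$$
By (5), $H(x)-\frac a2\|x-w\|^2$ does not increase along the flow, so it is at least $H(w)$ on $U$.

Fix $\sigma\in(\rho,t)$. The set $K=\{x\in U:\|\nabla H(x)\|\le\sigma\}$ is closed, bounded by (5), and preserved by the flow. Let $u$ minimize $H+h$ on $K$. Differentiating along the flow at $u$ gives $\langle\nabla H(u)+\nabla h(u),\nabla H(u)\rangle\le0$, so $\|\nabla H(u)\|\le\rho<\sigma$. Thus $u$ is interior to $K$ and is a local minimizer of $H+h$. The distance bound follows from (5). ∎

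**Proof of Theorem 8.** The first inequality holds because $\mathbb E\min\hat F_n\le\inf F$. If $M<\infty$, shift each loss by a constant so that its values lie in $[0,M]$.

Fix $i\le n$, and put $a=n\alpha$, $H=n\hat F_n$ and $\tilde H=H-f_i+f_{n+1}$. Let $E$ be the event that $H/n$ and $\tilde H/n$ are both $(\alpha,\gamma,\tau)$-strict saddle. It has probability at least $1-2\delta$.

On $E$, Lemma 9 gives a local minimizer $u$ of $H-f_i=\tilde H-f_{n+1}$, at distance $r\le\rho/a$ from $\hat w$, such that
$$
\tilde H(\hat w)-\tilde H(u)\le-\frac a2r^2+2\rho r\le\frac{3\rho^2}{2a}.
$$
Lemma 5 gives $\tilde H(u)-\min\tilde H\le\rho^2/(2a)$. Adding the two bounds, we get
$$
f_{n+1}(\hat w)-f_i(\hat w)\le\frac{2\rho^2}{a}+\big(\min\tilde H-\min H\big)\quad\text{on }E .
$$
Exchanging $z_i$ and $z_{n+1}$ preserves $E$ and reverses the sign of the last term, so that term integrates to zero over $E$. Off $E$, the left side is at most $M$. Hence $\mathbb E[F(\hat w)-f_i(\hat w)]\le2\rho^2/a+2\delta M$, and averaging over $i$ finishes the proof. ∎
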